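\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\Pro}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\tf}{\mathsf t}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Asymptotic Kinematic Formulas without Averaging]{Asymptotic Kinematic Formulas without Averaging\\ for Convex Euclidean and Matrix $p$-balls\\ with Applications to Large Deviations}
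\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be the unit ball of a $1$-symmetric norm on $\R^d$. Let $L$ be the unit ball of a unitarily invariant norm on the $d$-dimensional space of all, or of all self-adjoint, real, complex or quaternionic $(n\times n)$-matrices. Examples are an $\ell_p$-ball and a Schatten $q$-ball with $p,q\ge1$. It is shown that the volume radii of $OK\cap L$ and $OK+L$ do not depend on the linear isometry $O$, up to a factor which tends to one as $n\to\infty$, uniformly in $K$, $L$ and $O$. On the exponential scale, these volumes and the mixed volumes of $OK$ and $L$ are therefore given by their rotational means, for every single rotation. For pairs of $1$-symmetric bodies the same holds along a sequence of rotations if and only if $d^{-1}\sum_{i,j}O_{ij}^4\to0$. As an application, the lower large deviations of Schatten norms are determined for random series with i.i.d.\ symmetric log-concave coefficients in an arbitrary orthonormal basis of matrices.
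\end{abstract}

\maketitle

\section{Introduction}

The volumes of the intersection and of the sum of two convex bodies depend on their relative position, and for a given position they can rarely be computed. Integral geometry avoids this difficulty by averaging. Its kinematic formulas express the mean over all positions through quantities that involve each body separately (see \cite{SW}). Asymptotic geometric analysis gives up some precision instead. For two bodies in Milman's $M$-position, the volume radii of the intersection and of the sum are determined up to a universal constant, however the bodies are rotated (see \cite[Chapter 8]{AGM}). In general this constant cannot be removed. For instance, a cube shares only an exponentially small part of its volume with a typical rotated copy of itself.

Sharp results are available for $\ell_p$-balls, whose intersections were studied by Schechtman and Zinn \cite{SZ} and by Schechtman and Schmuckenschl\"ager \cite{SS}. There is a parallel theory for the unit balls of Schatten classes, which we call matrix $p$-balls. Kabluchko, Prochno and Th\"ale found the threshold for their intersections \cite{KPT1} and proved Sanov-type theorems for them \cite{KPT2}. Recently, Wang and Zeng \cite{WZ} obtained the exponential order of the intersection volumes. Kaufmann and Th\"ale \cite{KT} placed Euclidean and matrix $p$-balls in a common framework of weighted $p$-radial distributions. In all of these works the bodies under consideration have the same symmetries. This is what allows a reduction to independent coordinates, or to eigenvalues by Weyl's integration formula.

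In the present paper we put a Euclidean $p$-ball and a matrix $q$-ball into the same space. This requires a linear isometry $O$ from $\R^d$ onto the matrix space, and for general $O$ the two bodies have no common symmetry except $x\mapsto-x$. We will show that on the exponential scale the choice of $O$ has no effect. If $K$ is the unit ball of any $1$-symmetric norm and $L$ that of any unitarily invariant norm, then for \emph{every} $O$
$$
\vol(OK\cap L)^{1/d}=(1+o(1))\,\sup_{B}\Big(\frac{\vol(K\cap B)\,\vol(L\cap B)}{\vol(B)}\Big)^{1/d},
$$
where $B$ runs through the centered Euclidean balls. The mixed volumes satisfy
$$
V(OK[k],L[d-k])^{1/d}=(1+o(1))\Big(\frac{V(K[k],B[d-k])\,V(B[k],L[d-k])}{\vol(B)}\Big)^{1/d}.
$$
The error terms depend only on the dimension. Thus no rotation aligns a $1$-symmetric body with a unitarily invariant one better, or worse, than a random rotation does. This needs one body of each kind, as it fails for two cubes and for two operator norm balls. For pairs of $1$-symmetric bodies we characterize the sequences of rotations along which the formulas hold. They include all normalized Hadamard matrices.

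The intersection formula is a statement about large deviations. A random point of $OK$ is a random series $\sum_jZ_jB_j$ in an orthonormal basis of matrices. For independent light-tailed coefficients, the \emph{typical} spectrum of such a series is known not to depend on the basis, see Brailovskaya and van Handel \cite{BvH}. We show that this persists for the exponentially unlikely events that a unitarily invariant norm is small, provided that the coefficients are i.i.d., symmetric and log-concave. For Gaussian coefficients the rates go back to Ben Arous and Guionnet \cite{BG}. For non-Gaussian Wigner matrices, that is, for the standard basis, we refer to \cite{CDG} for upper tails at speed $n$, and to \cite{MM,Formal} for higher cumulants of traces and formal large deviations.

Our proof compares two rotations directly, without computing either volume. It uses two ideas from other areas. The first is the bound of Bai and Silverstein \cite{BS} and Mingo and Speicher \cite{MS} for sums indexed by bridgeless graphs, which we extend to graphs with non-commutative vertices. The second is to prove universality of an iterative algorithm by a tree expansion \cite{BLM,DLS,WZF,GJKP}, and to transfer it to a strongly convex problem which the algorithm solves \cite{DSL}. These works treat coordinatewise non-linearities coupled by random or suitably delocalized matrices. They are the closest precursors of our result for two $1$-symmetric bodies. The replacement of a Fourier-type matrix by a random rotation appears as a heuristic in \cite{MPR}. The observation behind our main theorem is that between coordinates and singular values the delocalization is automatic.

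We proceed in three steps. In Section \ref{sec:Diagrams} we show that Gaussian averages of iterated coordinatewise and spectral operations do not depend on the rotation in the limit. In Section \ref{sec:Weighted} we pass to log-concave distributions with a coordinatewise and a spectral weight. In Section \ref{sec:Kinematic} we deduce the kinematic formulas. Section \ref{sec:LDP} contains the application to large deviations, and the tools are collected in Section \ref{sec:Prelim}.

\section{Preliminaries and Notation}\label{sec:Prelim}

\subsection{Notation}
For $\beta\in\{1,2,4\}$ let $\F_\beta$ be the real numbers, the complex numbers or the quaternions. Let $\mathscr M_n(\F_\beta)$ be the space of $(n\times n)$-matrices and $\mathscr H_n(\F_\beta)$ the subspace of self-adjoint ones, with scalar product $\operatorname{Re}\Tr(xy^*)$. Throughout, $\X$ is one of these spaces (the \emph{matrix case}) or $\R^n$ (the \emph{Euclidean case}). Its real dimension is $d$ and its Euclidean norm is $|\cdot|$. Thus $d\ge n^2/2$ in the matrix case and $d=n$ in the Euclidean case.

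The letter $O$ denotes a linear isometry from $\R^d$ onto $\X$, and $\dint O$ is the invariant probability measure on these isometries. We write $G,G_1,G_2,\ldots$ for independent standard Gaussian vectors in $\X$. The symbol $\star$ stands for either $\cap$ or $+$. Positive constants $c,C$ may change from line to line. They never depend on $d$, on $O$ or on the convex bodies.

\subsection{Geometry of Euclidean and matrix $p$-balls}
For $x\in\X$ let $s_1(x)\ge\ldots\ge s_n(x)$ be the singular values of $x$, or the absolute values of its coordinates, multiplied by $\sqrt{n/d}$. For $1\le q\le\infty$ put
$$
\|x\|_{(q)}:=\Big(\frac1n\sum_{j=1}^ns_j(x)^q\Big)^{1/q},\qquad D_q(\X):=\{x:\|x\|_{(q)}\le1\},
$$
with $\|x\|_{(\infty)}=s_1(x)$. These are dilates of the Euclidean and matrix $q$-balls. The set $B:=D_2$ is the Euclidean ball of radius $\sqrt d$, and $D_\infty\subset B\subset D_1$.

An \emph{invariant body} is a set $\{x\in\X:N(s(x))\le1\}$, where $N$ is a norm on $\R^n$ that is invariant under signed permutations. In the Euclidean case these are the unit balls of $1$-symmetric norms, and in the matrix case those of unitarily invariant norms.

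\begin{lemma}\label{lem:Major}
Let $S\subset\X$ be an invariant body and $a(S):=\max_{x\in S}\|x\|_{(1)}$.
\begin{itemize}
\item[(i)] We have $a(S)D_\infty\subset S\subset a(S)D_1$.
\item[(ii)] If $x\in S$, $\eta>0$ and $\frac1n\sum_j(s_j(y)-t)_+\le\frac1n\sum_j(s_j(x)-t)_++\eta$ for all $t\ge0$, then $y\in S+\eta D_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u,v\in\R^n_+$ be non-increasing. If the partial sums of $u$ are bounded by those of $v$, then $u$ is a convex combination of signed permutations of $v$, see \cite[Chapter II]{Bhatia}. This gives (i), since the $k$-th partial sum of $s(x)$ is at least $k\|x\|_{(1)}$.

For (ii), we use $\sum_{j\le k}s_j=\min_{t\ge0}[kt+\sum_j(s_j-t)_+]$. It shows that the partial sums of $s(y)$ are bounded by those of $s(x)+n\eta e_1$. Hence $s(y)=u+v$ with $N(u)\le1$ and $\sum_j|v_j|\le n\eta$. Now insert $u$ and $v$ into the singular value, spectral or coordinate decomposition of $y$.
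\end{proof}

Given $O$, we abbreviate $D_q^1:=OD_q(\R^d)$ and $D_q^2:=D_q(\X)$.

\begin{lemma}\label{lem:Cover}
There is a function $\omega$ with $\omega(R)\to0$ as $R\to\infty$, such that the following holds for all $\X$, $O$, $R\ge1$, $i,j\in\{1,2\}$ and all origin-symmetric closed convex sets $Q,S\subset\X$.
\begin{itemize}
\item[(i)] The set $D_1^j$ is covered by at most $e^{\omega(R)d}$ translates of $RD_\infty^i$. Moreover,
$$c^d\le\vol(D_\infty^1\cap D_\infty^2)\le\vol(D_1^1+D_1^2)\le C^d.$$
\item[(ii)] If $S\subset D_1^j$, then $\vol(Q\star S)\le e^{\omega(R)d}\,\vol(Q\star(S\cap RB))$.
\item[(iii)] If $S\supset D_\infty^i$, then $\vol(Q\cap(S+R^{-2}D_1^j))\le e^{(\omega(R)+1/R)d}\,\vol(Q\cap S)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) First let $i=j$. For a Euclidean ball $D_1$, round each coordinate towards zero to a multiple of $R$. There are at most $(2e(1+R))^{d/R}$ integer vectors of $\ell_1$-norm at most $d/R$, which gives the claim. For a matrix ball we have $\E\|G\|_{(\infty)}\le C$ and $\langle x,y\rangle\le d\|x\|_{(1)}\|y\|_{(\infty)}$. By the Sudakov inequality and its dual \cite[Section 4.2]{AGM}, $e^{Cd/R}$ translates suffice to cover $D_1$ by $\sqrt RB$, and also to cover $B$ by $\sqrt RD_\infty$. The case $i\ne j$ follows by covering twice, since $D_\infty^j\subset B\subset D_1^i$.

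The upper volume bound follows from the covering and $\vol(B)\le C^d$. Also $\vol(D_\infty^i)\ge c^d$. This is clear for the cube and follows from $\Pro(G\in CD_\infty)\ge1/2$ for matrices. By the Brunn--Minkowski inequality,
\begin{equation}\label{eq:Anderson}
\vol(Q\cap(S+w))\le\vol(Q\cap S),\qquad w\in\X.
\end{equation}
Integration over $w$ gives $\vol(D_\infty^1)\vol(D_\infty^2)\le\vol(2B)\vol(D_\infty^1\cap D_\infty^2)$.

(ii) The convex sets $M_w:=Q\star(S\cap(w+RB))$ satisfy $M_{-w}=-M_w$ and $\frac12(M_w+M_{-w})\subset M_0$. Hence $\vol(M_w)\le\vol(M_0)$. By (i), $Q\star S$ is covered by $e^{\omega(R)d}$ of them.

(iii) By (i), $S+R^{-2}D_1^j$ is covered by $e^{\omega(R)d}$ translates of $(1+1/R)S$. Apply \eqref{eq:Anderson} and $Q\subset(1+1/R)Q$.
\end{proof}

\subsection{Realization by real symmetric matrices}\label{subsec:Real}
We attach to $\X$ an algebra $\A$ of real $(m\times m)$-matrices and a linear map $\pi$ from $\X$ to the symmetric elements of $\A$. In the Euclidean case, $m=d$, $\A$ is the diagonal algebra and $\pi(x)=\operatorname{diag}(x)$. In the matrix case $\A=\mathscr M_m(\R)$. For $x\in\mathscr H_n(\F_\beta)$ we let $\pi(x)$ be $\sqrt{n/d}$ times the real form of $x$, so that $m=\beta n$. For $x\in\mathscr M_n(\F_\beta)$ we let it be $\sqrt{n/d}$ times the real form of $\big(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\big)$, so that $m=2\beta n$. Put $\tau:=\frac1m\Tr$ and equip $\A$ with the scalar product $\langle a,b\rangle:=d\,\tau(ab^T)$.

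\begin{lemma}\label{lem:Algebra}\text{}
\begin{itemize}
\item[(i)] For even $f$ we have $\tau(f(\pi(x)))=\frac1n\sum_jf(s_j(x))$. In particular, $\pi$ is isometric.
\item[(ii)] For every orthonormal basis $(u_l)$ of $\X$ we have $\sum_l\pi(u_l)^2=I$.
\item[(iii)] We have $\dim\A\le16d$, and the multiplication $\A\otimes\A\to\A$ has norm at most $4$ as a map of Hilbert spaces.
\item[(iv)] There is a group of isometries of $\X$ which preserves $\tau(\pi(x_1)\cdots\pi(x_k))$ for all even $k$, such that every operator commuting with it differs from a multiple of the identity by an operator of rank at most one.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is clear, and so are (ii) and (iii) in the Euclidean case. In the matrix case the sum in (ii) equals $\E\pi(G)^2$, and $\E GG^*=\E G^*G=(d/n)I$ by invariance. The multiplication has norm $m/\sqrt d$, and $m^2\le16d$.

For (iv), take the signed permutations on $\R^d$, the maps $x\mapsto UxU^*$ on $\mathscr H_n$, and the maps $x\mapsto UxV^*$ on $\mathscr M_n$, with $U,V$ unitary. For $\beta=2$ adjoin complex conjugation. Let $e$ be the first unit vector or the first diagonal matrix unit. The vectors fixed by the stabilizer of $e$ form the space $\R e$, or $\R e+\R I$ in the self-adjoint case. So a commuting operator $M$ satisfies $Me=\gamma e$ or $Me=\gamma e+\gamma'I$. The same relation then holds on the orbit of $e$, which spans $\X$.
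\end{proof}

Given $O$, we have two realizations of $\X$. The first is $\pi_1(x):=\operatorname{diag}(O^{-1}x)$, with the diagonal algebra $\A_1$. The second is $(\pi_2,\A_2):=(\pi,\A)$ and does not depend on $O$. Lemma \ref{lem:Algebra} applies to both, with $s_j(O^{-1}x)$ in place of $s_j(x)$ for $\pi_1$. We define the \emph{coherence}
$$
\delta(O):=\frac1d\sum_{l=1}^d\|\pi_2(Oe_l)\|_{\op}.
$$
The operator norm is at most the Hilbert--Schmidt norm. Therefore
\begin{equation}\label{eq:Automatic}
\delta(O)\le\sqrt{n/d}\le\sqrt{2/n}\qquad\text{for every $O$ in the matrix case.}
\end{equation}
In the Euclidean case $\delta(O)=\frac1d\sum_j\max_i|O_{ij}|$, and thus
\begin{equation}\label{eq:Fourth}
\delta(O)^4\le\frac1d\sum_{i,j}O_{ij}^4\le\delta(O).
\end{equation}

\subsection{Rotational means}
We write $V(K[k],L[d-k])$ for the mixed volumes, so that $\vol(tK+L)=\sum_k\binom dkV(K[k],L[d-k])t^k$. The additive kinematic formula \cite[Section 6.1]{SW} states that
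\begin{equation}\label{eq:Additive}
\int V(OK[k],L[d-k])\,\dint O=\overline V_k(K,L):=\frac{V(K[k],B[d-k])\,V(B[k],L[d-k])}{\vol(B)}.
\end{equation}
For intersections we use polar integration.

\begin{lemma}\label{lem:Mean}
Let $Z$ be a random vector in $\R^d$ whose density is non-increasing along rays from the origin. Let $L\subset\X$ be an origin-symmetric convex body. Then
$$
M\le\int\Pro(OZ\in L)\,\dint O\le M\log\frac eM,\qquad M:=\sup_{\rho>0}\ \Pro(|Z|^2\le\rho d)\,\frac{\vol(L\cap\sqrt\rho B)}{\vol(\sqrt\rho B)}.
$$
\end{lemma}
\begin{proof}
Let $g(r)$ and $\ell(r)$ be the means of the density and of $\one_L$ over the sphere of radius $r$. Both are non-increasing, and the integral equals $\int g(|x|)\ell(|x|)\,\dint x=\E\ell(|Z|)$. The lower bound is Chebyshev's integral inequality on $\sqrt\rho B$. Next, $\ell(r)$ is at most the mean of $\one_L$ over the ball of radius $r$. Hence $\ell(r)\le\min\{1,M/\Pro(|Z|\le r)\}$, and $\E\ell(|Z|)\le\int_0^1\min\{1,M/u\}\,\dint u$.
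\end{proof}

\subsection{Background material from probability}
We need four known inequalities. Let $Y$ be a smooth vector-valued function of a standard Gaussian vector, with Jacobian $DY$ of polynomial growth. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} says that
\begin{equation}\label{eq:Pisier}
\E\,\Phi(Y-\E Y)\le\E\,\Phi\big(\tfrac\pi2DY\,G'\big)
\end{equation}
for convex $\Phi$, where $G'$ is an independent standard Gaussian vector. For symmetric matrices $a_l$, independent standard Gaussians $g_l$ and even $r$, the non-commutative Khintchine inequality (see \cite[Section 3]{vH}) reads
\begin{equation}\label{eq:Khintchine}
\E\,\tau\Big(\Big(\sum_lg_la_l\Big)^r\Big)\le r^{r/2}\,\tau\Big(\Big(\sum_la_l^2\Big)^{r/2}\Big).
\end{equation}

Now let $H$ be smooth and even with $\alpha I\le\nabla^2H\le\alpha'I$, where $\alpha>0$, and let $X$ have density proportional to $e^{-H}$. The Brascamp--Lieb inequality \cite{BL} gives
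\begin{equation}\label{eq:Poincare}
\operatorname{Var}\phi(X)\le\alpha^{-1}\E|\nabla\phi(X)|^2,\qquad\text{and in particular}\qquad\E|X|^2\le d/\alpha.
\end{equation}
Define the Langevin iteration by $Y_0=0$ and $Y_{k+1}=Y_k-h\nabla H(Y_k)+\sqrt{2h}\,G_{k+1}$, where $0<h\le1/\alpha'$. By \cite[Theorem 1]{DK}, $X$ and $Y_k$ can be coupled so that
\begin{equation}\label{eq:Langevin}
\Big(\frac1d\E|X-Y_k|^2\Big)^{1/2}\le(1-\alpha h)^k\alpha^{-1/2}+2\,\frac{\alpha'}\alpha\sqrt h.
\end{equation}

\section{Iterated coordinatewise and spectral operations}\label{sec:Diagrams}

From now on we fix the kind of the space $\X$, let $d\to\infty$, and fix a sequence $\delta_d\to0$. We call $O$ \emph{admissible} if $\delta(O)\le\delta_d$. By \eqref{eq:Automatic}, in the matrix case we can choose $\delta_d$ so that every $O$ is admissible.

\begin{df}
A real quantity $Q_d(O)$ is \emph{rigid} if $Q_d(O_d)-Q_d(O_d')\to0$ for any two sequences $(O_d)$ and $(O_d')$ of admissible isometries.
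\end{df}

Linear combinations of rigid quantities are rigid, and so are limits that are uniform in $d$ and $O$. By dominated convergence, the same holds for integrals of uniformly bounded rigid quantities over a parameter in $[0,1]$.

\subsection{Diagrams}
A \emph{network} is a finite connected multigraph, with loops allowed and all degrees at least two, together with the following data. Each vertex has a type $i\in\{1,2\}$ and a cyclic order of its half-edges. It carries the multilinear form
$$
\tf(a_1,\ldots,a_k):=d\,\tau(a_1\cdots a_k),\qquad a_1,\ldots,a_k\in\A_i,
$$
where $k$ is its degree. Each edge $\varepsilon$ between vertices of types $i$ and $j$ carries a tensor $W_\varepsilon\in\A_i\otimes\A_j$. Viewed as an operator, $W_\varepsilon$ has an operator norm $\|W_\varepsilon\|_{\op}$ and a nuclear norm $\|W_\varepsilon\|_{\rm nuc}$. The value $\val(\Gamma)$ of a network $\Gamma$ is the number obtained by inserting all edge tensors into the vertex forms. A bridge is an edge whose removal disconnects the graph.

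For diagonal algebras the next lemma is essentially due to Mingo and Speicher \cite{MS}. We follow their method of reading the graph as a product of operators.

\begin{lemma}\label{lem:Network}
If a network $\Gamma$ has no bridge, then for each of its edges $\varepsilon_0$
$$
|\val(\Gamma)|\le C\,\|W_{\varepsilon_0}\|_{\rm nuc}\prod_{\varepsilon\ne\varepsilon_0}\|W_\varepsilon\|_{\op},
$$
where $C$ depends only on the underlying graph.
\end{lemma}
\begin{proof}
For an orthonormal basis $(b_\alpha)$ of $\A_i$ we have
$$
\tf(a_1,\ldots,a_k)=\sum_\alpha\tf(a_1,\ldots,a_l,b_\alpha^T)\,\tf(b_\alpha,a_{l+1},\ldots,a_k).
$$
So we may move $l$ consecutive half-edges of a vertex to a new vertex without changing the value. The two vertices are joined by a new edge, whose tensor has operator norm one. No old edge becomes a bridge, since it would remain a bridge after contracting the new edge.

Consider a vertex of degree $k\ge4$. Its first half-edge lies on a cycle, which returns through the $j$-th half-edge, say. If $j\ne2$ we split off the half-edges $1,2$, and if $j=2$ we split off $2,3$. In both cases the half-edges $1$ and $j$ are separated, so the new edge lies on a cycle. Repeating this, we reach a bridgeless network with degrees at most three. Finally we split off each half-edge once, using $l=1$. The graph is now simple, and the endpoints of $\varepsilon_0$ have degree two.

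This graph has no cut vertex, because such a vertex would send at least two edges to each of two components. By the theorem on $st$-numberings of $2$-connected graphs \cite{LEC}, its vertices can be ordered so that the endpoints of $\varepsilon_0$ come first and last, and every other vertex has both an earlier and a later neighbor.

By the singular value decomposition we may assume that $W_{\varepsilon_0}$ is the tensor product of two unit vectors. After inserting them, the first and the last vertex each carry a unit vector on their remaining half-edge. Now contract the vertices in the given order. At each stage we hold a vector in a Hilbert tensor product, with one factor for each edge leading to a later vertex. To absorb the next vertex we apply the operators on its incoming edges, and then its form $\tf$, read as a map $\A_i^{\otimes u}\to\A_i^{\otimes v}$ with $u,v\ge1$ and $u+v\le3$. Up to transpositions and the order of the factors, this map is the identity, the multiplication or its adjoint. Its norm is at most $4$ by Lemma \ref{lem:Algebra}. The last vertex contributes a scalar product with a unit vector.
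\end{proof}

A \emph{diagram} is a network in which all degrees are even and each edge carries the tensor $\sum_l\pi_i(u_l)\otimes\pi_j(u_l)$, for an orthonormal basis $(u_l)$ of $\X$. This tensor does not depend on the basis. It has operator norm $1$ and nuclear norm $d$. Every edge cut of a diagram has even size, so there are no bridges.

\begin{proposition}\label{prop:Diagram}
For every fixed diagram $\Gamma$ the quantity $\val(\Gamma)/d$ is rigid.
\end{proposition}
\begin{proof}
We use induction on the number of vertices. If all vertices have the same type, the value does not depend on $O$. Otherwise, write $\partial S$ for the set of edges leaving a vertex set $S$. Choose a non-empty $S$ with $|\partial S|\le2$ which is minimal under inclusion. It may be the set of all vertices. By minimality and parity, $S$ induces a connected graph, and each non-empty proper subset of $S$ has at least four boundary edges.

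\medskip
\paragraph{\em Case 1: $S$ contains vertices of both types.}
Choose an edge $\varepsilon$ within $S$ that joins a vertex $v_1$ of type $1$ to a vertex $v_2$ of type $2$. Both have degree at least four. We claim that $\varepsilon$ lies in no cut $\partial S'$ of size two. Otherwise $S\cap S'$ and $S\setminus S'$ would be non-empty, and
$$
8\le|\partial(S\cap S')|+|\partial(S\setminus S')|\le|\partial S|+2|\partial S'|\le6.
$$
Hence $\Gamma-\varepsilon$ is connected and has no bridge.

Write $W_\varepsilon=\sum_l\pi_1(Oe_l)\otimes\pi_2(Oe_l)$ and fix $l$. Since $\tf(a_1,a_2,\ldots,a_k)=\tf(a_1a_2,a_3,\ldots,a_k)$, we can absorb left multiplication by $\pi_i(Oe_l)$ into the next edge at $v_i$, for $i=1,2$. This gives a network on $\Gamma-\varepsilon$. On $\A_1$, multiplication by $\pi_1(Oe_l)$ is a projection of rank one, so it has nuclear norm one. On $\A_2$, multiplication by $\pi_2(Oe_l)$ has operator norm $\|\pi_2(Oe_l)\|_{\op}$. We apply Lemma \ref{lem:Network}, with $\varepsilon_0$ the modified edge at $v_1$, and sum over $l$. The result is
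$$
|\val(\Gamma)|\le C\sum_{l=1}^d\|\pi_2(Oe_l)\|_{\op}\le Cd\,\delta_d.
$$

\paragraph{\em Case 2: all vertices of $S$ have the same type.}
Then $|\partial S|=2$, and contracting the edges within $S$ defines a bilinear form $M$ on $\X$. If the type is $1$, all indices in this contraction coincide, and $M$ is the scalar product. If the type is $2$, then $M$ does not depend on $O$ and is invariant under the group in Lemma \ref{lem:Algebra} (iv). In both cases $M=\gamma I+M'$, where $\gamma$ does not depend on $O$ and $M'$ has rank at most one.

Joining the two open half-edges of $S$ by a tensor of rank one gives a network with even degrees. So Lemma \ref{lem:Network} shows that $\|M\|_{\op}\le C$. Hence $|\gamma|\le C$ and $\|M'\|_{\rm nuc}\le C$. Let $\Gamma'$ be the diagram in which $S$ and $\partial S$ are replaced by a single edge. Applying Lemma \ref{lem:Network} to the contribution of $M'$, we obtain
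$$
|\val(\Gamma)-\gamma\,\val(\Gamma')|\le C.
$$
Since $\Gamma'$ has fewer vertices, the induction is complete.
\end{proof}

\subsection{Lipschitz iterations}
Let $\mathscr T$ be the cone of even convex functions $f:\R\to\R$ with $f(0)=0$ and bounded second derivative, which are entire and satisfy $|f^{(k)}(0)|\le A^k$ for some $A$ and all $k$. It contains $f(s)=s^2$. For $f\in\mathscr T$ and $i\in\{1,2\}$ put
$$
F_i^f(x):=d\,\tau\big(f(\pi_i(x))\big),\qquad\text{so that}\qquad\nabla F_i^f(x)=\pi_i^*f'(\pi_i(x)),
$$
where $\pi_i^*$ is the adjoint of $\pi_i$. The trace of a convex function is convex, and $F_i^f(x)=|x|^2$ for $f(s)=s^2$. Therefore bounds $\lambda\le f''\le\lambda'$ imply $\lambda I\le\nabla^2F_i^f\le\lambda'I$.

We consider families of random vectors in $\X$, indexed by $d$ and $O$. Let $\mathscr C_0$ be the smallest linear space of such families which contains $G_1,G_2,\ldots$ and is closed under all maps $\nabla F_i^f$. Here the coefficients and the functions $f$ do not depend on $d$ or $O$. Let $\mathscr C$ be the closure of $\mathscr C_0$ in the norm $\sup_{d,O}(\E|Y|^2/d)^{1/2}$. The maps $\nabla F_i^f$ are uniformly Lipschitz, so they preserve $\mathscr C$ as well.

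\begin{proposition}\label{prop:Iteration}
For $Y,Y'\in\mathscr C$ the quantity $\frac1d\E\langle Y,Y'\rangle$ is rigid.
\end{proposition}

To prove this we approximate by polynomials. The approximation must survive later operations of both types. We therefore measure it by the Jacobian, which controls coordinates and singular values at the same time. For a random operator $M$ between Hilbert spaces put $\|M\|_r:=(\frac1d\E\Tr(MM^*)^{r/2})^{1/r}$. These norms satisfy H\"older's inequality.

\begin{lemma}\label{lem:Sobolev}
Let $Y$ be an odd smooth function of finitely many $G_j$, with values in $\X$ and Jacobian of polynomial growth. Let $\mathsf L$ and $\mathsf R$ be left and right multiplication by $\pi_i(Y)$ on $\A_i$. Then, for even $r$ and an absolute constant $C$,
$$
\|\mathsf L\|_r=\|\mathsf R\|_r\le4\big(\E\,\tau(\pi_i(Y)^r)\big)^{1/r}\le C\sqrt r\,\|DY\|_r.
$$
\end{lemma}
\begin{proof}
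The first two relations follow from $\Tr\mathsf L^r=\Tr\mathsf R^r=\dim(\A_i)\,\tau(\pi_i(Y)^r)$. Since $\E Y=0$, by \eqref{eq:Pisier} we may replace $Y$ by $\frac\pi2DY\,G'$. Given $DY$, the vector $DY\,G'$ has the law of $\sum_lg_l\sigma_lu_l$, where $\sigma_1,\ldots,\sigma_d$ are the singular values of $DY$ and $(u_l)$ is an orthonormal basis. The matrices $P_l:=\pi_i(u_l)^2$ are positive semi-definite, sum to $I$, and satisfy $\tau(P_l)=1/d$. Jensen's inequality, applied in an eigenbasis of $\sum_l\sigma_l^2P_l$, gives
$$
\tau\Big(\Big(\sum_l\sigma_l^2P_l\Big)^{r/2}\Big)\le\frac1d\sum_l\sigma_l^r.
$$
Now use \eqref{eq:Khintchine}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Iteration}]
For odd $k$ let $p_{i,k}(x):=\pi_i^*(\pi_i(x)^k)$. Let $\mathscr P$ be the smallest linear space of families which contains the $G_j$ and is closed under all $p_{i,k}$. We have
$$
\big\langle\pi_i^*(\pi_i(x_1)\cdots\pi_i(x_k)),y\big\rangle=\tf\big(\pi_i(x_1),\ldots,\pi_i(x_k),\pi_i(y)\big).
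$$
By multilinearity, each $P\in\mathscr P$ is thus a fixed linear combination of rooted trees, with Gaussian vectors at the leaves and forms $\tf$ of even degree at the inner vertices. Writing $G_j=p_{1,1}(G_j)$, we may assume that each tree has an inner vertex. In $\E\langle P,P'\rangle$ two trees are joined at their roots, and Wick's formula pairs their leaves. Every resulting term is the value of a diagram. By Proposition \ref{prop:Diagram}, $\frac1d\E\langle P,P'\rangle$ is rigid for $P,P'\in\mathscr P$.

For $Y$ as in Lemma \ref{lem:Sobolev}, the chain rule gives
$$
D\,p_{i,k}(Y)=\sum_{j=0}^{k-1}\pi_i^*\,\mathsf L^j\mathsf R^{k-1-j}\pi_i\,DY.
$$
Put $[Y]_r:=\sup_{d,O}\|DY\|_r$. H\"older's inequality with $k$ factors, Lemma \ref{lem:Sobolev} and telescoping show that, for even $r$,
\begin{align}
[p_{i,k}(Y)]_r&\le k\,(C\sqrt{kr})^{k-1}\,[Y]_{kr}^k,\label{eq:Power}\\
[p_{i,k}(Y)-p_{i,k}(Y')]_r&\le k^2(C\sqrt{kr})^{k-1}\,[Y-Y']_{kr}\,\big([Y]_{kr}+[Y']_{kr}\big)^{k-1},\label{eq:PowerDiff}
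\end{align}
with an absolute constant $C$. In particular $[P]_r<\infty$ for $P\in\mathscr P$. Call $Y$ \emph{approximable} if $\inf_{P\in\mathscr P}[Y-P]_r=0$ for every even $r$. The approximable families form a linear space, and by \eqref{eq:PowerDiff} it is closed under all $p_{i,k}$.

Every $Y\in\mathscr C_0$ is odd and smooth, and $\|DY\|_{\op}\le\ell$ for a constant $\ell$. Hence $[Y]_r\le\ell$ for all $r$. For $f\in\mathscr T$ we have
$$
\nabla F_i^f(Y)=\sum_{k\text{ odd}}\frac{f^{(k+1)}(0)}{k!}\,p_{i,k}(Y).
$$
By \eqref{eq:Power}, the seminorm $[\,\cdot\,]_r$ of the $k$-th term is at most $A^{k+1}k(C\sqrt{kr})^{k-1}\ell^k/k!$, which is summable. So if $Y\in\mathscr C_0$ is approximable, then so is $\nabla F_i^f(Y)$. By induction, all of $\mathscr C_0$ is approximable.

Finally, Lemma \ref{lem:Sobolev} with $r=2$ gives $\E|Y-P|^2/d\le C[Y-P]_2^2$. Thus, for $Y,Y'\in\mathscr C$, the quantity $\frac1d\E\langle Y,Y'\rangle$ is a uniform limit of rigid quantities.
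\end{proof}

\section{Distributions with a coordinatewise and a spectral weight}\label{sec:Weighted}

\subsection{Normalization constants}
Let $f_1,f_2\in\mathscr T$ satisfy $0<\lambda\le f_i''\le\lambda'$, and put $U_i:=F_i^{f_i}$. The functional counterparts of the intersection and the sum are
$$
H(x):=\begin{cases}U_1(x)+U_2(x)&:\star=\cap,\\ \min\{U_1(y_1)+U_2(y_2):y_1+y_2=x\}&:\star=+.\end{cases}
$$
In both cases we write $H(x)=U_1(y_1(x))+U_2(y_2(x))$. Here $y_1(x)=y_2(x)=x$ in the first case, and $(y_1(x),y_2(x))$ is the unique minimizer in the second. In the second case the implicit function theorem gives
$$
\nabla H=\nabla U_1(y_1)=\nabla U_2(y_2),\qquad(\nabla^2H)^{-1}=\nabla^2U_1(y_1)^{-1}+\nabla^2U_2(y_2)^{-1}.
$$
So in both cases $H$ is smooth and even, $H(0)=0$ and $\frac\lambda2I\le\nabla^2H\le2\lambda'I$. The maps $y_i$ are odd and $(\lambda'/\lambda)$-Lipschitz.

\begin{proposition}\label{prop:Free}
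The quantity $\frac1d\log\int_\X e^{-H(x)}\,\dint x$ is rigid.
\end{proposition}
\begin{proof}
We first check that $y_1$ and $\nabla H$ preserve $\mathscr C$. This is clear for $\star=\cap$. For $\star=+$, consider the gradient iteration
$$
z_0(x)=0,\qquad z_{j+1}(x)=z_j(x)-\frac1{2\lambda'}\big(\nabla U_1(z_j(x))-\nabla U_2(x-z_j(x))\big).
$$
Each $z_j$ preserves $\mathscr C$, and $|z_j(x)-y_1(x)|\le C(1-\lambda/\lambda')^j|x|$. Since $\mathscr C$ is closed, the claim follows. In particular, for each fixed step size the Langevin iterates $Y_k$ for $H$ belong to $\mathscr C$.

Let $f\in\mathscr T$ and
$$
\phi(x):=\frac1dF_1^f(y_1(x))=\frac1d\int_0^1\big\langle y_1(x),\nabla F_1^f(u\,y_1(x))\big\rangle\,\dint u.
$$
By Proposition \ref{prop:Iteration}, $\E\phi(Y_k)$ is rigid. Moreover, $|\phi(x)-\phi(x')|\le C|x-x'|(|x|+|x'|)/d$. Let $X$ have density proportional to $e^{-H}$. Choosing first $h$ small and then $k$ large in \eqref{eq:Langevin}, we approximate $\E\phi(X)$ by $\E\phi(Y_k)$ uniformly in $d$ and $O$. Hence $\E\phi(X)$ is rigid. It is bounded by \eqref{eq:Poincare}.

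Now take $f(s)=f_1(s)-\lambda s^2/2$. For $t\in[0,1]$ define $H_t$, $X_t$ and $y_{1,t}$ with $\lambda s^2/2+tf(s)$ in place of $f_1(s)$. By the envelope theorem, $\partial_tH_t=F_1^f\circ y_{1,t}$. Therefore
$$
\frac1d\log\int e^{-H}=\frac1d\log\int e^{-H_0}-\int_0^1\frac1d\,\E F_1^f(y_{1,t}(X_t))\,\dint t.
$$
For $t=0$ the first potential is $\lambda|x|^2/2$, so $H_0$ does not depend on $O$. The last integrand is rigid for each $t$ and uniformly bounded.
\end{proof}

\subsection{Finitely many constraints}\label{subsec:Constraints}
Fix $\varphi_0(s)=s^2$ and $\varphi_1,\ldots,\varphi_k\in\mathscr T$, and put $T_i(x):=\frac1d(F_i^{\varphi_j}(x))_{j=0}^k$. For $z=(z_1,z_2)\in\R^{k+1}\times\R^{k+1}$ define
$$
\Omega_O(z):=\{T_1\le z_1\}\star\{T_2\le z_2\}\subset\X.
$$
Inequalities between vectors are meant coordinatewise, and $\one:=(1,\ldots,1)$. The next lemma is a one-sided equivalence of ensembles.

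\begin{lemma}\label{lem:Ensembles}
Let $\eta>0$, let $z=z_d$ be a bounded sequence, and let $O=O_d$ and $O'=O_d'$ be admissible. If $v_d:=\frac1d\log\vol(\Omega_O(z))$ is bounded from below, then
$$
\frac1d\log\vol\big(\Omega_{O'}(z+\eta\one)\big)\ge v_d-o(1).
$$
\end{lemma}
\begin{proof}
For $\theta=(\theta^1,\theta^2)\in(0,\infty)^{2k+2}$ let $H_\theta$, $y_1$, $y_2$ belong to the potentials $U_i=d\,\langle\theta^i,T_i\rangle$. Put
$$
T^\theta(x):=\big(T_1(y_1(x)),T_2(y_2(x))\big),\qquad\Lambda_O(\theta):=\frac1d\log\int e^{-H_\theta}.
$$
Then $H_\theta=d\,\langle\theta,T^\theta\rangle$ and $\nabla\Lambda_O(\theta)=-\E_\theta T^\theta$, where $\E_\theta$ refers to the density proportional to $e^{-H_\theta}$. For every $w$,
\begin{equation}\label{eq:Inclusions}
\{T^\theta\le w\}\subset\Omega_O(w)\subset\{H_\theta\le d\,\langle\theta,w\rangle\}.
\end{equation}
For $\theta$ in a compact set, the coordinates of $T^\theta$ vanish at the origin and have gradients of norm at most $C|x|/d$. By \eqref{eq:Poincare} they have bounded means, and variances at most $C/d$. In particular the functions $\Lambda_O$ are equicontinuous. Proposition \ref{prop:Free} therefore gives $\Lambda_O-\Lambda_{O'}\to0$ locally uniformly.

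Fix $\kappa>0$ and define
$$
\Psi_O(\theta):=\Lambda_O(\theta)+\Big\langle\theta,z+\frac\eta2\one\Big\rangle-\kappa\sum_j\log\theta_j,
$$
where the sum runs over all $2k+2$ coordinates. By \eqref{eq:Inclusions}, $\Lambda_O(\theta)+\langle\theta,z\rangle\ge v_d$. Hence
$$
\Psi_O(\theta)\ge v_d+\sum_j\Big(\frac\eta2\theta_j-\kappa\log\theta_j\Big),\qquad\text{while}\qquad\Psi_O(\one)\le C.
$$
So there is a compact box in $(0,\infty)^{2k+2}$, containing $\one$ and independent of $d$, on whose boundary $\Psi_O\ge\Psi_O(\one)+1$. For large $d$, the minimum of $\Psi_{O'}$ over this box is then attained at an interior point $\theta$. With all objects now referring to $O'$, the vanishing of the gradient means that
$$
\E_\theta T^\theta=z+\frac\eta2\one-(\kappa/\theta_j)_j.
$$
By Chebyshev's inequality, the set $E:=\{|T^\theta-\E_\theta T^\theta|\le Cd^{-1/2}\}$ has probability at least $1/2$. By \eqref{eq:Inclusions} it lies in $\Omega_{O'}(z+\eta\one)$ for large $d$. Bounding the density on $E$, we get
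\begin{align*}
\frac1d\log\vol(E)&\ge\Lambda_{O'}(\theta)+\langle\theta,\E_\theta T^\theta\rangle-o(1)\\
&\ge\Lambda_O(\theta)+\langle\theta,z\rangle-(2k+2)\kappa-o(1)\ \ge\ v_d-(2k+2)\kappa-o(1).
\end{align*}
Since $\kappa$ is arbitrary, the claim follows.
\end{proof}

\section{Kinematic formulas without averaging}\label{sec:Kinematic}

\subsection{A Euclidean ball and a matrix ball}
The following theorem is the main result of this paper.

\begin{thm}\label{thm:Main}
There is a sequence $\epsilon_n\to0$ with the following property. Let $\beta\in\{1,2,4\}$, let $\X$ be $\mathscr H_n(\F_\beta)$ or $\mathscr M_n(\F_\beta)$, and let $d=\dim\X$. Let $K\subset\R^d$ be the unit ball of a $1$-symmetric norm, $L\subset\X$ the unit ball of a unitarily invariant norm, and $O:\R^d\to\X$ any linear isometry. Then
\begin{align}
\vol(OK\cap L)&\approx\sup_{r>0}\frac{\vol(K\cap rB)\,\vol(L\cap rB)}{\vol(rB)},\label{eq:MainCap}\\
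\vol(OK+L)&\approx\sum_{k=0}^d\binom dk\overline V_k(K,L),\label{eq:MainSum}\\
V(OK[k],L[d-k])&\approx\overline V_k(K,L),\qquad0\le k\le d,\label{eq:MainMixed}
\end{align}
where $\overline V_k$ is defined in \eqref{eq:Additive} and $a\approx b$ means $|\log(a/b)|\le\epsilon_nd$.
\end{thm}

\begin{rmk}
No smoothness or normalization of the norms is assumed, and they may vary arbitrarily with $n$. The theorem concerns the exponential scale only, and we obtain no rate for $\epsilon_n$. Remark \ref{rmk:Sharp} shows that $K$ can be replaced neither by a second matrix ball nor by a non-convex symmetric set.
\end{rmk}

The strategy is to prove that the volumes are rigid. A quantity that is nearly the same for all rotations is close to its mean, and the means are known.

Multiplying $K$ and $L$ by a common factor affects none of our statements. We may therefore assume that
\begin{equation}\label{eq:Normalization}
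\min\{a(K),a(L)\}=1\ \text{ if }\star=\cap,\qquad\max\{a(K),a(L)\}=1\ \text{ if }\star=+.
\end{equation}
By Lemma \ref{lem:Major} (i) and Lemma \ref{lem:Cover} (i), we then have for every $O$
\begin{equation}\label{eq:Apriori}
c^d\le\vol(OK\star L)\le C^d.
\end{equation}
The next proposition covers both the matrix case and the Euclidean case.

\begin{proposition}\label{prop:Volume}
For any sequences of invariant bodies $K\subset\R^d$ and $L\subset\X$, the quantity $\frac1d\log\vol(OK\star L)$ is rigid.
\end{proposition}
\begin{proof}
Assume \eqref{eq:Normalization} and let $O,O'$ be admissible. Fix $R\ge1$ and put $\eta:=R^{-2}/6$. By Lemma \ref{lem:Cover} (ii), applied once for the intersection and twice for the sum,
\begin{equation}\label{eq:Truncation}
\vol(OK\star L)\le e^{2\omega(R)d}\,\vol\big((OK\cap RB)\star(L\cap RB)\big).
\end{equation}

Let $t_1,\ldots,t_k$ be an $\eta$-net of $[0,(R^2+1)/\eta]$. Choose $\varphi_j\in\mathscr T$ with $|\varphi_j(s)-(|s|-t_j)_+|\le\eta$ for all $s\in\R$. To obtain $\varphi_j$, convolve $(|s|-t_j)_+$ with a narrow dilate of the probability density proportional to $(\sin u/u)^4$, and subtract the value at zero. The result lies in $\mathscr T$ because this density has a compactly supported Fourier transform. Define $T_1$ and $T_2$ as in Section \ref{subsec:Constraints}.

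Suppose that $x\in L\cap RB$ and $T_2(y)\le T_2(x)+2\eta\one$. Then
$$
\frac1n\sum_j(s_j(y)-t)_+\le\frac1n\sum_j(s_j(x)-t)_++6\eta,\qquad t\ge0.
$$
For $t\le(R^2+1)/\eta$ this follows from the choice of the $\varphi_j$. For larger $t$ the left-hand side is at most $\|y\|_{(2)}^2/t\le\eta$. By Lemma \ref{lem:Major} (ii), $y\in L+R^{-2}D_1(\X)$. The same argument applies to $K$ and $T_1$.

The sets $T_1(OK\cap RB)$ and $T_2(L\cap RB)$ do not depend on $O$, and they are bounded uniformly in $d$. Cover each of them by the cubes of a grid of mesh $\eta$ that meet it. Then $(OK\cap RB)\star(L\cap RB)$ is covered by a bounded number of sets $\Omega_O(z)$, where $z_1$ and $z_2$ are upper corners of such cubes. Choose the $z$ with the largest volume. By \eqref{eq:Truncation},
$$
\vol(OK\star L)\le Ce^{2\omega(R)d}\,\vol(\Omega_O(z)).
$$
In view of \eqref{eq:Apriori}, Lemma \ref{lem:Ensembles} applies and gives $\vol(\Omega_O(z))\le e^{o(d)}\vol(\Omega_{O'}(z+\eta\one))$. By the preceding paragraph,
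$$
\Omega_{O'}(z+\eta\one)\subset O'\big(K+R^{-2}D_1(\R^d)\big)\star\big(L+R^{-2}D_1(\X)\big).
$$
We remove the two enlargements by applying Lemma \ref{lem:Cover} (iii) twice. For the intersection, each body contains its ball $D_\infty$. For the sum, $O'K+L$ contains one of these balls and we take $Q=\X$. Altogether,
$$
\limsup_{d\to\infty}\frac1d\log\frac{\vol(OK\star L)}{\vol(O'K\star L)}\le4\omega(R)+\frac2R.
$$
Let $R\to\infty$, and exchange the roles of $O$ and $O'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
By \eqref{eq:Automatic} every isometry is admissible for $\delta_d=\sqrt{2/n}$. The sequences in Proposition \ref{prop:Volume} are arbitrary, so its conclusion is uniform in $K$, $L$, $O$ and $O'$. Integrating over $O'$ we obtain, uniformly,
\begin{equation}\label{eq:EqualsMean}
\vol(OK\star L)=e^{o(d)}\int\vol(O'K\star L)\,\dint O'.
\end{equation}
For the sum this is \eqref{eq:MainSum}, by \eqref{eq:Additive}.

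For the intersection assume \eqref{eq:Normalization}. One of the two bodies then has volume at most $C^d$. Apply Lemma \ref{lem:Mean} to the uniform distribution on that body and to the other body. The choice $\rho=1$ shows that $M\ge c^d$. Hence $\log(e/M)\le Cd$, and \eqref{eq:MainCap} follows.

Finally, if $(a_k)_{k=0}^d$ is positive and log-concave, then each term of $\sum_ja_jt^j$ is the largest one for some $t>0$. Therefore
$$
a_k\le\inf_{t>0}\,t^{-k}\sum_{j=0}^da_jt^j\le(d+1)\,a_k.
$$
By the Alexandrov--Fenchel inequality this applies both to $\binom dkV(OK[k],L[d-k])$ and to $\binom dk\overline V_k(K,L)$. The two polynomials are the two sides of \eqref{eq:MainSum} for the pair $(tK,L)$. As \eqref{eq:MainSum} is uniform in $t$, we obtain \eqref{eq:MainMixed}.
\end{proof}

\subsection{Two Euclidean balls}
In the Euclidean case the coherence need not be small, and it is the only obstruction.

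\begin{thm}\label{thm:Euclid}
Let $O=O_d$ be orthogonal $(d\times d)$-matrices, with $d\to\infty$ along some sequence. The following are equivalent.
\begin{itemize}
\item[(i)] The formulas \eqref{eq:MainCap}--\eqref{eq:MainMixed} hold up to factors $e^{o(d)}$, uniformly over all unit balls $K,L\subset\R^d$ of $1$-symmetric norms.
\item[(ii)] $\frac1d\sum_{i,j}O_{ij}^4\to0$.
\end{itemize}
\end{thm}
\begin{proof}
Assume (ii). By \eqref{eq:Fourth}, $\delta_d:=\max\{\delta(O),d^{-1/4}\}$ tends to zero. The function $\delta$ is $d^{-1/2}$-Lipschitz for the Hilbert--Schmidt distance. Its mean on each component of the orthogonal group is at most $C\sqrt{\log d/d}$. By concentration of measure \cite[Theorem 5.17]{Meckes}, the non-admissible matrices have measure at most $Ce^{-cd^{3/2}}$. By \eqref{eq:Apriori}, they are negligible in the integral in \eqref{eq:EqualsMean}. Proposition \ref{prop:Volume} thus gives \eqref{eq:EqualsMean}, and (i) follows as before.

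Conversely, suppose that $\frac1d\sum_{i,j}O_{ij}^4\ge500\kappa>0$ along a subsequence. Let $Z$ be uniform on $K=[-1,1]^d$. The function $\psi(s):=s^2/2+\cos s-1$ is even, convex and non-negative. Put $\Psi(y):=\frac1d\sum_i\psi(y_i)$ and $\gamma:=\E\Psi(G/\sqrt3)=e^{-1/6}-5/6$. Since $\log(\sin u/u)\le-u^2/6-u^4/180$ on $[-1,1]$,
$$
\E\Psi(OZ)=\frac1d\sum_i\prod_j\frac{\sin O_{ij}}{O_{ij}}-\frac56\le\gamma-\frac1{250d}\sum_{i,j}O_{ij}^4\le\gamma-2\kappa.
$$
Let $L:=\{\Psi\le\gamma-\kappa\}$. By Markov's inequality, $\Pro(OZ\in L)\ge\kappa/\gamma$.

On the other hand, for a uniformly random $O'$ the vector $O'Z$ has the law of $|Z|G/|G|$. Choose $\sigma<1/\sqrt3$ with $\E\Psi(\sigma G)>\gamma-\kappa$. By Cram\'er's theorem, outside an exponentially unlikely event we have $|Z|/|G|\ge\sigma$ and $\Psi(\sigma G)>\gamma-\kappa$. As $\Psi$ increases along rays, $\int\Pro(O'Z\in L)\,\dint O'$ is exponentially small. By the lower bound in Lemma \ref{lem:Mean}, \eqref{eq:MainCap} fails.
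\end{proof}

\section{Application to large deviations: random series in an arbitrary basis}\label{sec:LDP}

In this section $\X$ is $\mathscr H_n(\F_\beta)$ or $\mathscr M_n(\F_\beta)$. The right-hand side of \eqref{eq:MainCap} involves only intersections with Euclidean balls, and for matrix $q$-balls these are known. Building on \cite{KPT2}, Wang and Zeng \cite[Theorem 1.1 with $p=2$]{WZ} showed that
\begin{equation}\label{eq:WZ}
\lim_{n\to\infty}\frac1d\log\frac{\vol(B\cap uD_q(\X))}{\vol(B)}=-\mathcal J_q(u),\qquad u>0.
\end{equation}
Here $\mathcal J_q$ is their explicit function $2\mathcal I_{2,q}$, extended by zero to the right. It is finite, continuous and non-increasing, and it tends to infinity as $u\to0$. For example,
\begin{equation}\label{eq:Jinfty}
\mathcal J_\infty(u)=\log\frac2u-\frac14+\Big(1-\frac2{u^2}\Big)_+^2\quad\text{for }u\le2,\qquad\mathcal J_\infty(u)=0\quad\text{for }u\ge2.
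\end{equation}

\begin{thm}\label{thm:LDP}
For each $n$ let $B_1,\ldots,B_d$ be any orthonormal basis of $\X$. Let $Z$ be a random vector in $\R^d$ whose density is quasi-concave and invariant under signed permutations. Put $X:=\sum_jZ_jB_j$.
\begin{itemize}
\item[(i)] Let $\Theta$ be uniform on the Euclidean unit sphere of $\X$ and independent of $Z$. Then, in the notation of Theorem \ref{thm:Main}, for every unitarily invariant norm and every $t>0$,
$$\Pro(\|X\|\le t)\approx\Pro(|Z|\,\|\Theta\|\le t).$$
\item[(ii)] Suppose that $\frac1d\log\Pro(|Z|^2\le\rho d)\to-\mathcal I_{\rm rad}(\rho)$ for all $\rho>0$, where $\mathcal I_{\rm rad}$ is finite, continuous and tends to infinity as $\rho\to0$. Then, for $1\le q\le\infty$ and $t>0$,
$$
\lim_{n\to\infty}\frac1d\log\Pro\big(\|X\|_{(q)}\le t\big)=-\min_{\rho>0}\big[\mathcal I_{\rm rad}(\rho)+\mathcal J_q(t/\sqrt\rho)\big].
$$
\end{itemize}
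\end{thm}
\begin{proof}
Each superlevel set of the density at a positive level is a null set, or agrees with an invariant body up to a null set. Apply \eqref{eq:EqualsMean} to these bodies, with $Oe_j=B_j$, and integrate over the level. Since the error is uniform, this proves (i).

For (ii) we apply Lemma \ref{lem:Mean} with $L=tD_q(\X)$. The normalized logarithms of the two factors defining $M$ are non-positive and monotone in $\rho$. They converge to the continuous functions $-\mathcal I_{\rm rad}(\rho)$ and $-\mathcal J_q(t/\sqrt\rho)$, so the convergence is locally uniform. By monotonicity, the first factor excludes small $\rho$ from the supremum and the second excludes large $\rho$. Thus $\frac1d\log M$ converges to the stated finite limit, and the factor $\log(e/M)$ is negligible.
\end{proof}

\begin{rmk}
Part (i) covers the beta-type $p$-radial distributions of \cite{KT}, with density proportional to $(1-\|x\|_p^p)^{\alpha-1}$ on the $\ell_p$-ball, when $p\ge1$ and $\alpha\ge1$. The same proof works with the roles of the two spaces exchanged. So for the corresponding distributions on matrix $p$-balls, the lower tail of any $1$-symmetric norm of the coefficients is the same in every orthonormal basis, up to a factor $e^{o(d)}$.
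\end{rmk}

\begin{example}
Let the $Z_j$ be i.i.d.\ with a fixed symmetric log-concave density of variance one. Let $\Lambda^*$ be the Legendre--Fenchel transform of $\theta\mapsto\log\E e^{\theta Z_1^2}$. By Cram\'er's theorem, $\mathcal I_{\rm rad}(\rho)=\Lambda^*(\min\{\rho,1\})$. Hence, for every choice of the bases,
$$
\lim_{n\to\infty}\frac1d\log\Pro\Big(\Big\|\sum_{j=1}^dZ_jB_j\Big\|_{(q)}\le t\Big)=-\min_{0<\rho\le1}\big[\Lambda^*(\rho)+\mathcal J_q(t/\sqrt\rho)\big].
$$
\end{example}

\begin{example}
Let $1\le p,q\le\infty$. For $\rho\in(0,\infty]$ let $h_p(\rho)$ be the supremum of the differential entropies of real random variables $\xi$ with $\|\xi\|_{L^p}\le1$ and $\E\xi^2\le\rho$. Then $\frac1d\log\vol(D_p(\R^d)\cap\sqrt\rho B)\to h_p(\rho)$. The upper bound is the subadditivity of entropy, and the lower bound follows from the law of large numbers. The function $h_p$ is finite and concave, and $h_p(\rho)\le\frac12\log(2\pi e\rho)$. Taking $Z$ uniform on $D_p(\R^d)$ we obtain, uniformly in $O$,
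$$
\lim_{n\to\infty}\frac1d\log\vol\big(OD_p(\R^d)\cap tD_q(\X)\big)=\max_{\rho>0}\big[h_p(\rho)-\mathcal J_q(t/\sqrt\rho)\big].
$$
In the same way, Theorem \ref{thm:Euclid} gives for any sequence of Hadamard matrices $\mathsf H_d$
$$
\lim_{d\to\infty}\frac1d\log\vol\big([-1,1]^d\cap d^{-1/2}\mathsf H_d[-1,1]^d\big)=\max_{\rho>0}\Big[2h_\infty(\rho)-\frac12\log(2\pi e\rho)\Big].
$$
\end{example}

\begin{rmk}\label{rmk:Sharp}\text{}
\begin{itemize}
\item[(i)] Formula \eqref{eq:MainCap} fails for two copies of $L=D_\infty(\X)$ in the same position. By \eqref{eq:WZ} and \eqref{eq:Jinfty}, $\vol(L\cap\sqrt\rho B)$ is exponentially smaller than $\vol(L)$ for $\rho\le1/3$, and exponentially smaller than $\vol(\sqrt\rho B)$ for $\rho\ge1/3$. So the right-hand side is exponentially smaller than $\vol(L)$.
\item[(ii)] Without convexity the intersection volume can depend on $O$. Let $\X=\mathscr M_n(\R)$ with $n$ a power of two, and put
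$$K=\{x\in\R^d:1-\eta\le|x_j|\le1+\eta\text{ for all }j\},\qquad L=(1+2\eta)D_\infty(\X).$$
In the standard basis, one of the $2^d$ cubes forming $K$ is centered at a Hadamard matrix. Most of this cube lies in $L$, because a matrix with independent uniform entries in $[-1,1]$ has norm at most $2\sqrt n$ with probability tending to one. So $L$ contains a proportion at least $2^{-d-1}$ of $K$ for large $n$.

The mean proportion over all $O$ is at most $\Pro(\sqrt d\,\|\Theta\|_{(\infty)}\le\frac{1+2\eta}{1-\eta})$. As $\eta\to0$, this event forces the empirical distribution of the $s_j(\sqrt d\,\Theta)$ towards a point mass, where the rate function of \cite[Theorem 1.5]{KPT2} is infinite. For small $\eta$ the mean proportion is therefore eventually below $4^{-d}$.
\end{itemize}
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos and V. D. Milman. \emph{Asymptotic Geometric Analysis, Part I}. Amer. Math. Soc., 2015.

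\bibitem{BS} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Second edition, Springer, 2010.

\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108, 1997.

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

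\bibitem{CDG} N. A. Cook, R. Ducatez and A. Guionnet. Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.

\bibitem{DK} A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.} 129, 2019.

\bibitem{DLS} R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.} 51, 2023.

\bibitem{DSL} R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. \emph{IEEE Trans. Inform. Theory} 70, 2024.

\bibitem{Formal} \emph{Formal large deviation principle for sub-Gaussian Wigner matrices}. Preprint, arXiv:2612.48245.

\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. Preprint, 2026.

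\bibitem{KPT1} Z. Kabluchko, J. Prochno and C. Th\"ale. Intersection of unit balls in classical matrix ensembles. \emph{Israel J. Math.} 239, 2020.

\bibitem{KPT2} Z. Kabluchko, J. Prochno and C. Th\"ale. Sanov-type large deviations in Schatten classes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020.

\bibitem{KT} T. Kaufmann and C. Th\"ale. Weighted $p$-radial distributions on Euclidean and matrix $p$-balls with applications to large deviations. arXiv:2109.01370.

\bibitem{LEC} A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs (Rome, 1966)}. Gordon and Breach, 1967.

\bibitem{MPR} E. Marinari, G. Parisi and F. Ritort. Replica field theory for deterministic models II. A non-random spin glass with glassy behaviour. \emph{J. Phys. A} 27, 1994.

\bibitem{Meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.

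\bibitem{MM} J. A. Mingo and D. Munoz George. Asymptotic limit of cumulants and higher order free cumulants of complex Wigner matrices. arXiv:2407.17608.

\bibitem{MS} J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2012.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In Lecture Notes in Math. 1206. Springer, 1986.

\bibitem{SS} G. Schechtman and M. Schmuckenschl\"ager. Another remark on the volume of the intersection of two $L_p^n$ balls. In Lecture Notes in Math. 1469. Springer, 1991.

\bibitem{SZ} G. Schechtman and J. Zinn. On the volume of the intersection of two $L_p^n$ balls. \emph{Proc. Amer. Math. Soc.} 110, 1990.

\bibitem{SW} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{vH} R. van Handel. Structured random matrices. In \emph{Convexity and Concentration}, IMA Vol. Math. Appl. 161. Springer, 2017.

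\bibitem{WZ} S. Wang and Q. Zeng. Volume asymptotics of Schatten ball intersection and difference. arXiv:2611.41258.

\bibitem{WZF} T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.} 34, 2024.

\end{thebibliography}

\end{document}
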